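# THE EXACT COST OF ERROR REDUCTION FOR APPROXIMATE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the approximate rank of a sign matrix can grow when the permitted error is lowered. Fix $0<\epsilon<E<1$, and let $d$ be the least degree of a polynomial that maps $\pm[1-E,1+E]$ into $\pm[1-\epsilon,1+\epsilon]$, respecting signs. Applied entrywise, this polynomial turns an approximation with error $E$ and rank $r$ into one with error $\epsilon$ and rank $O(r^d)$. We prove that the exponent $d$ is optimal for every $\epsilon$ and $E$, by constructing sign matrices that require rank $r^d/\log^{O(1)}r$. In particular, the optimal exponent is always an odd integer, and an arbitrarily small gain in accuracy can cube the rank. We also find the asymptotically exact exponent for vanishing $\epsilon$, and we characterize the growth rates that the approximate rank can have at any finite set of errors. The proofs rest on a lifting theorem that takes a *partial* Boolean function to a *total* sign matrix without changing the error parameter.

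**Keywords.** Approximate rank, error reduction, polynomial approximation, communication complexity

**Subject classification.** 68Q17, 68Q32, 41A10.

## 1. Introduction

Low-rank approximation in the entrywise sense is a common tool of learning theory and communication complexity. The *$\epsilon$-approximate rank* of a matrix $M$ with $\pm1$ entries, written $\operatorname{rank}_\epsilon(M)$, is the least rank of a real matrix $A$ with $|A_{xy}-M_{xy}|\leqslant\epsilon$ for all $x,y$. When the rows of $M$ are the functions of a concept class, this is the number of features needed to approximate the class pointwise. It therefore governs the regression approach to agnostic learning (Kalai *et al.* 2008; Klivans & Sherstov 2010). Its logarithm also gives lower bounds on quantum communication (Buhrman & de Wolf 2001).

It is customary to set $\epsilon=1/3$. Klivans & Sherstov (2010, Thm. 3.3 and Cor. 3.4) justify this convention by showing that the approximate ranks at any two constant errors are polynomially related. Their argument, whose idea also appears in Alon (2003), applies a univariate polynomial to every entry of the approximating matrix. For $E,\epsilon\in(0,1)$, let $d(E,\epsilon)$ be the least degree of a real polynomial $p$ with

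$$|p(t)-\operatorname{sgn}t|\leqslant\epsilon\qquad(1-E\leqslant|t|\leqslant1+E).\tag{1.1}$$

The argument shows that the worst-case quantity

$$R_{E,\epsilon}(r)=\max\{\operatorname{rank}_\epsilon(M):M\text{ a sign matrix},\ \operatorname{rank}_E(M)\leqslant r\}$$

is $O(r^{d(E,\epsilon)})$.

We ask for the true exponent of $R_{E,\epsilon}$. There are reasons to expect it to be smaller. The entrywise method pays a cube even to pass from error $1/3$ to error $0.333$. It also treats each entry in isolation, although a low-rank matrix none of whose entries is close to zero is a highly constrained object.

**Our results.** We show that the entrywise method has the optimal exponent for every pair of errors.

THEOREM 1.1 (Constant errors). *Fix $0<\epsilon<E<1$ and let $d=d(E,\epsilon)$. Then for all large $r$,*

$$\frac{r^d}{\log^{O(1)}r}\leqslant R_{E,\epsilon}(r)\leqslant2r^d.$$

The number $d(E,\epsilon)$ is odd, and it is at least $3$ whenever $\epsilon<E$. The optimal exponent is thus a step function of $\epsilon$, and it does not tend to $1$ as $\epsilon$ approaches $E$. For example, $R_{1/3,\epsilon}(r)=\tilde\Theta(r^3)$ for every fixed $\epsilon$ with $0.087\leqslant\epsilon<1/3$.

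Our construction is efficient enough to handle errors that vanish as $r$ grows. Here too we obtain the leading constant in the exponent.

THEOREM 1.2 (Vanishing error). *Fix $0<E<1$. Let $\epsilon=\epsilon(r)\to0$, with $\log(1/\epsilon)\leqslant r^{o(1)}$. Then*

$$R_{E,\epsilon}(r)=r^{(2+o(1))\log(1/\epsilon)/\log(1/E)}.$$

One may also know approximations of the same matrix at several errors and combine them by a multivariate polynomial. Our third result says that, at the level of exponents, this accounts for *all* relations among approximate ranks. Given weights $a_1,\dots,a_\ell>0$, the *weighted degree* of a polynomial is the largest value of $\sum_i a_ij_i$ over its monomials $t_1^{j_1}\cdots t_\ell^{j_\ell}$.

THEOREM 1.3 (Several errors). *Fix $E_1,\dots,E_\ell\in(0,1)$ and $a_1,\dots,a_\ell>0$, and put $I=\prod_i[1-E_i,1+E_i]$. The following are equivalent.*

(i) *There is a sequence of sign matrices $M_r$ with $\operatorname{rank}_{E_i}(M_r)=r^{a_i+o(1)}$ for every $i$.*

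(ii) *For no $i$ does there exist a polynomial of weighted degree less than $a_i$ that is within $E_i$ of $1$ on $I$ and within $E_i$ of $-1$ on $-I$.*

For two errors $E_1>E_2$, condition (ii) reads $1\leqslant a_2/a_1\leqslant d(E_1,E_2)$. Every real exponent up to the worst case therefore occurs.

**Additional applications.** We exhibit a single concept class on $n$ variables that is approximated within $1/3$ by $n$ features and needs $n^{\Theta(\log(1/\epsilon))}$ features at every error $\epsilon$ from $1/3$ down to $2^{-n^{\Omega(1)}}$ (Corollary 4.2). Thus the quasipolynomial bound for inverse-polynomial error in Klivans & Sherstov (2010, Cor. 3.5) is tight.

The same matrix is a total communication problem with a one-way classical protocol of cost $O(\log n)$, for which error $\epsilon$ requires $\Omega(\log n\cdot\log(1/\epsilon))$ qubits (Corollary 4.3). For this problem, neither interaction nor quantum messages improve on majority voting. Finally, we find the exact exponent by which any fixed Boolean operation can increase the approximate rank (Corollary 5.2).

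**Our techniques.** If matrices were allowed undefined entries, Theorem 1.1 would follow by standard methods. One would average several independent Hadamard matrices, rescale, and erase the entries that fall between $-(1-E)$ and $1-E$. The difficulty is to make the matrix total without disturbing either the error or the exponent.

Following recent work in communication complexity (Gavinsky 2026), we attach to each entry a certificate that the entry is legitimate. The certificate is a polynomial identity over $\mathbb F_2$, and testing it at a random point costs little rank. We must then ensure that the certificate does not help the approximator. To this end, we store each input bit as a residue modulo an irreducible polynomial of large degree, and we mask the certificate at random. A linear functional of the certificate either corresponds to a matrix of small spectral norm or depends only on residues modulo polynomials of small degree. Such residues reveal only a few input bits, at exactly the usual price per bit. This lets us transfer a dual polynomial for the partial function to the total matrix with no loss in correlation.

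## 2. Preliminaries

Logarithms are to base $2$, and $[k]=\{1,\dots,k\}$. All entries of a *sign matrix* are $\pm1$; none is undefined. The approximate rank of a concept class $\mathcal C$ is that of the matrix $[f(x)]_{f\in\mathcal C,\,x}$.

**2.1. Matrix analysis.** We write $\|A\|$, $\|A\|_\Sigma$ and $\|A\|_F$ for the spectral, trace and Frobenius norms. The largest absolute value of an entry is $\|A\|_\infty$, and the sum of the absolute values is $\|A\|_1$. We put $\langle A,B\rangle=\sum A_{xy}B_{xy}$ and denote the all-ones matrix by $J$.

The entrywise product satisfies $\operatorname{rank}(A\odot B)\leqslant\operatorname{rank}(A)\operatorname{rank}(B)$. Applying the polynomial in (1.1) entrywise therefore gives the known upper bound: for $r\geqslant2$ and $d=d(E,\epsilon)$,

$$R_{E,\epsilon}(r)\leqslant1+r+\dots+r^d\leqslant2r^d.\tag{2.1}$$

For lower bounds we use the dual form of the trace norm method (Razborov 2003; Klivans & Sherstov 2010, Lem. 3.6; Sherstov 2011).

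LEMMA 2.1. *Let $M$ be a sign matrix of order $N$, and let $0<\epsilon<1$ and $\gamma>0$. If $\|\Psi\|_1\leqslant1$ and $\langle\Psi,M\rangle\geqslant\epsilon+\gamma$, then*

$$\operatorname{rank}_\epsilon(M)\geqslant\left(\frac{\gamma}{2N\|\Psi\|}\right)^2.$$

PROOF. If $\|A-M\|_\infty\leqslant\epsilon$, then $\|A\|_F\leqslant2N$ and

$$\gamma\leqslant\langle\Psi,A\rangle\leqslant\|\Psi\|\,\|A\|_\Sigma\leqslant\|\Psi\|\,\|A\|_F\sqrt{\operatorname{rank}(A)}.\qquad\square$$

**2.2. Approximation of the sign function.** We need two classical inequalities (see Rivlin 1974). Let $p$ have degree at most $d$ and satisfy $|p|\leqslant1$ on $[-1,1]$. Markov's inequality states that $|p'|\leqslant d^2$ on $[-1,1]$. Chebyshev's extremal property implies that $|p(t)|\leqslant(2|t|)^d$ for $|t|\geqslant1$.

FACT 2.2. *Let $E,\epsilon\in(0,1)$ and $d=d(E,\epsilon)$. Then $d$ is odd and $\epsilon\geqslant(E/2)^d$. If $\epsilon<E$, then $d\geqslant3$.*

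PROOF. If $p$ satisfies (1.1), then so does its odd part. We may therefore take $p$ odd, so that $d$ is odd and $p(0)=0$. The polynomial $p(1+Et)-1$ is bounded by $\epsilon$ on $[-1,1]$ and equals $-1$ at $t=-1/E$. Hence $1\leqslant\epsilon(2/E)^d$. Finally, a polynomial $ct$ has error at least $E$ at $t=1-E$ if $c\leqslant1$, and at $t=1+E$ if $c\geqslant1$. □

For $E=1/3$, the cubic $\frac2{35}(28t-9t^3)$ has error less than $0.087$, which gives the example after Theorem 1.1. The behavior for small $\epsilon$ is also known.

THEOREM 2.3 (Eremenko & Yuditskii 2007, Thm. 1). *Fix $0<a<1$. As $j\to\infty$, the least error in a uniform approximation of $\operatorname{sgn}t$ on $[-1,-a]\cup[a,1]$ by polynomials of degree at most $2j+1$ is*

$$(1+o(1))\,\frac{1-a}{\sqrt{\pi aj}}\left(\frac{1-a}{1+a}\right)^j.$$

Taking $a=(1-E)/(1+E)$ and rescaling, we obtain for fixed $E$ and $\epsilon\to0$:

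$$d(E,\epsilon)=(2+o(1))\,\frac{\log(1/\epsilon)}{\log(1/E)}.\tag{2.2}$$

**2.3. Partial functions.** A *partial Boolean function* is a map $f:Z\to\{-1,1\}$, where $\varnothing\neq Z\subseteq\{0,1\}^k$. For $S\subseteq[k]$, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Given positive integer weights $D_1,\dots,D_k$, put $D(S)=\sum_{i\in S}D_i$. For $\Delta>0$, define

$$\operatorname{err}(f,\Delta)=\min\left\{\max_{z\in Z}|f(z)-p(z)|:p\in\operatorname{span}\{\chi_S:D(S)<\Delta\}\right\}.$$

Note that $p$ is unconstrained outside $Z$. Linear programming duality gives the following.

FACT 2.4. *If $\operatorname{err}(f,\Delta)>0$, then there is $\phi:Z\to\mathbb R$ with*

$$\sum_{z\in Z}|\phi(z)|=1,\qquad\sum_{z\in Z}\phi(z)f(z)=\operatorname{err}(f,\Delta),\qquad\sum_{z\in Z}\phi(z)\chi_S(z)=0\quad(D(S)<\Delta).$$

We also use symmetrization (Minsky & Papert 1969): the average of $\chi_S$ over all permutations of the coordinates is a polynomial of degree at most $|S|$ in $\sum_i(-1)^{z_i}$.

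**2.4. Circuits and finite fields.** Our circuits consist of NAND gates of fan-in two. It is convenient to define the *size* $s$ of a circuit on $k$ inputs as its number of gates plus $2k+1$. In particular, $s\geqslant3$. Every symmetric subset of $\{0,1\}^k$ is the accepted set of a circuit of size polynomial in $k$.

We let $\mathcal P_n$ denote the space of polynomials in $\mathbb F_2[X]$ of degree less than $n$. There are at least $2^D/(2D)$ irreducible polynomials of degree $D$ over $\mathbb F_2$. For $s\geqslant3$ and $2^D\geqslant4s^2$, this number is at least $s$.

We use the Chinese remainder theorem in the following form. If $U,U'$ are coprime and $\deg(UU')\leqslant n$, then a uniformly random element of $\mathcal P_n$ has independent, uniformly distributed residues modulo $U$ and modulo $U'$.

## 3. From partial functions to sign matrices

This section proves our main tool. It produces one total matrix whose approximate rank, at all errors simultaneously, reflects the approximability of a given partial function by polynomials.

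THEOREM 3.1 (Lifting). *There is an absolute constant $C_0$ for which the following holds. Let $f:Z\to\{-1,1\}$, where $Z\subseteq\{0,1\}^k$ is the nonempty set accepted by a circuit of size $s$. Let $D_1,\dots,D_k$ be integer weights with $2^{D_i}\geqslant4s^2$, and let $L\geqslant D([k])$ be a common multiple of them. Then there is a sign matrix $M_f$ of order $2^{45s^2L^2}$ such that, for every $0<\epsilon<1$:*

(a) *If $p=\sum_{S\in\mathcal S}c_S\chi_S$ satisfies $|f-p|\leqslant\epsilon$ on $Z$ and $|p|\leqslant W$ on $\{0,1\}^k$, then*

$$\operatorname{rank}_\epsilon(M_f)\leqslant\left(\frac{sL(W+1)}{\epsilon}\right)^{C_0}\sum_{S\in\mathcal S}2^{D(S)}.$$

(b) *If $\operatorname{err}(f,\Delta)\geqslant\epsilon+\gamma$ with $\gamma>0$, then*

$$\operatorname{rank}_\epsilon(M_f)\geqslant\frac{\gamma^2}4\,2^\Delta.$$

**3.1. The construction.** We first express membership in $Z$ by equations in characteristic two. The unknowns are $z_1,\dots,z_k$ and $\omega_1,\dots,\omega_s$. The unknowns $\omega_1,\dots,\omega_k$ stand for the inputs of the circuit, each gate receives one further $\omega_c$, and the rest are unused. The equations are:

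- $\omega_i+z_i=0$ and $\omega_i^2+\omega_i=0$, for each input $i$;
- $\omega_a\omega_b+\omega_c+1=0$, for each gate $c$ with inputs $a,b$;
- $\omega_c+1=0$, for the output $c$.

In any solution over a field of characteristic two, the $z_i$ are bits and $z\in Z$. Conversely, every $z\in Z$ extends to a solution $\omega(z)\in\{0,1\}^s$, which we fix. There are $s$ equations, and the $j$th can be written as

$$e_{1,j}\,\omega_{b_1(j)}\omega_{b_2(j)}+e_{2,j}\,\omega_{b_3(j)}+e_{3,j}\,z_{b_4(j)}+e_{4,j}=0\tag{3.1}$$

with coefficients $e_{\nu,j}\in\mathbb F_2$ and suitable indices $b_\nu(j)$.

We next combine these equations into one polynomial identity. Let $K=\mathbb F_{2^L}$. Choose $\theta_1,\dots,\theta_k\in K$ whose minimal polynomials $P_1,\dots,P_k$ over $\mathbb F_2$ are distinct and have $\deg P_i=D_i$. Choose $\eta_1,\dots,\eta_s\in K$ with distinct minimal polynomials of degree $L$, and let $\Gamma$ be the product of these $s$ polynomials. Both choices are possible by Section 2.4, since each $D_i$ divides $L$.

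Evaluation at $\eta_1,\dots,\eta_s$ is a bijection $\mathcal P_{sL}\to K^s$. Hence there are polynomials $e_1,\dots,e_4,g_1,\dots,g_4\in\mathcal P_{sL}$ such that for all $j$,

$$e_\nu(\eta_j)=e_{\nu,j}\quad(\nu\leqslant4),\qquad g_\nu(\eta_j)=\eta_{b_\nu(j)}\quad(\nu\leqslant3),\qquad g_4(\eta_j)=\theta_{b_4(j)}.$$

For $u,v\in\mathbb F_2[X]$, define

$$\Phi(u,v)=e_1\cdot(v\circ g_1)\cdot(v\circ g_2)+e_2\cdot(v\circ g_3)+e_3\cdot(u\circ g_4)+e_4,$$

where $\circ$ denotes composition. The value of $\Phi(u,v)$ at $\eta_j$ is the left side of (3.1) under the assignment $z_i=u(\theta_i)$, $\omega_a=v(\eta_a)$. Therefore

$$\Gamma\mid\Phi(u,v)\iff\text{the assignment }z_i=u(\theta_i),\ \omega_a=v(\eta_a)\text{ solves the system.}\tag{3.2}$$

Call a triple $(u,v,w)$ of polynomials *valid* if $\Phi(u,v)=\Gamma w$. For any $u\in\mathbb F_2[X]$, let $z(u)\in\{0,1\}^k$ be the string whose $i$th bit is the constant coefficient of $u\bmod P_i$. The map $u\mapsto z(u)$ is linear over $\mathbb F_2$. If $(u,v,w)$ is valid, then (3.2) shows that each $u(\theta_i)$ is a bit and that $z(u)=(u(\theta_1),\dots,u(\theta_k))\in Z$.

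Finally, we split triples between rows and columns. Put $m=5s^2L^2$. Rows are indexed by $x=(\alpha,\alpha')$ and columns by $y=(\beta,\beta')$, where $\alpha,\beta\in\mathcal P_m^3$ and $\alpha',\beta'\in\mathcal P_{2m}^3$. There are $N=2^{9m}$ of each. Let

$$G(x,y)=\bigl(\alpha_i\beta_i+\alpha'_i+\beta'_i\bigr)_{i=1,2,3}\in\mathcal P_{2m}^3.$$

Writing $(u,v,w)=G(x,y)$, we define

$$M_f(x,y)=\begin{cases}f(z(u))&\text{if }(u,v,w)\text{ is valid},\\1&\text{otherwise.}\end{cases}\tag{3.3}$$

**3.2. The upper bound.** Validity has a cheap test with one-sided error.

LEMMA 3.2. *Let $q\geqslant2$ be a power of $2$. There is a real matrix $V$ of rank at most $q^{11}$ such that $V(x,y)=1$ when $G(x,y)$ is valid, and $0\leqslant V(x,y)\leqslant25s^3L^3/q$ otherwise.*

PROOF. Write $(u,v,w)=G(x,y)$. For $\xi\in\mathbb F_q$, let $V_\xi(x,y)$ be $1$ if $\Phi(u,v)+\Gamma w$ vanishes at $\xi$, and $0$ otherwise. Row $x$ of $V_\xi$ is determined by ten elements of $\mathbb F_q$:

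- the values of $\alpha_1,\alpha'_1$ at $g_4(\xi)$;
- the values of $\alpha_2,\alpha'_2$ at $g_1(\xi),g_2(\xi),g_3(\xi)$;
- the values of $\alpha_3,\alpha'_3$ at $\xi$.

Thus $V_\xi$ has at most $q^{10}$ distinct rows, and $V=\frac1q\sum_\xi V_\xi$ has rank at most $q^{11}$. For a valid triple, $\Phi(u,v)+\Gamma w$ is the zero polynomial. For an invalid one, it is nonzero and has degree at most $sL+4msL\leqslant25s^3L^3$, which bounds its number of roots. □

PROOF (of Theorem 3.1(a)). Let $A(x,y)=p(z(u))$, where $u=\alpha_1\beta_1+\alpha'_1+\beta'_1$. By linearity,

$$\chi_S(z(u))=\chi_S(z(\alpha'_1))\,\chi_S(z(\alpha_1\beta_1))\,\chi_S(z(\beta'_1)).$$

Up to sign, row $x$ of the matrix $[\chi_S(z(u))]_{x,y}$ is determined by the residues $\alpha_1\bmod P_i$ for $i\in S$. That matrix therefore has rank at most $2^{D(S)}$, and so $\operatorname{rank}(A)\leqslant\sum_{S\in\mathcal S}2^{D(S)}$.

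Let $q$ be the least power of $2$ that is at least $25s^3L^3(W+1)/\epsilon$. Take $V$ from Lemma 3.2 and put

$$B=J+V\odot(A-J).$$

At a valid entry, $B(x,y)=p(z(u))$ is within $\epsilon$ of $f(z(u))$. At an invalid entry, $|B(x,y)-1|\leqslant V(x,y)(W+1)\leqslant\epsilon$. Hence

$$\operatorname{rank}_\epsilon(M_f)\leqslant1+q^{11}(\operatorname{rank}(A)+1)\leqslant3q^{11}\sum_{S\in\mathcal S}2^{D(S)},$$

which is of the required form. □

**3.3. Random certificates.** For each $z\in Z$, we define a distribution $\mu_z$ on triples $(u,v,w)$. Choose $u$ and $v$ independently and uniformly from $\mathcal P_{2sL}$, subject to

$$u(\theta_i)=z_i\quad(i\in[k]),\qquad v(\eta_j)=\omega_j(z)\quad(j\in[s]).\tag{3.4}$$

These conditions can be met by the Chinese remainder theorem. By (3.2), the quotient $w=\Phi(u,v)/\Gamma$ is a polynomial. Moreover, $\deg\Phi(u,v)<sL+4s^2L^2\leqslant m$. Thus $\mu_z$ is supported on valid triples in $\mathcal P_m^3$ with $z(u)=z$.

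The next lemma is the heart of the proof. Its bound on $D(S)$ loses no constant factor, because $u$ occurs only once in $\Phi(u,v)$.

LEMMA 3.3 (Residues reveal few bits). *Let $Q_1,Q_2,Q_3\in\mathbb F_2[X]$ be nonzero, with $\deg Q_1+\deg Q_2+\deg Q_3<L$. Then there is $S\subseteq[k]$ with*

$$D(S)\leqslant\deg Q_1+\deg Q_3$$

*such that, for $z\in Z$, the distribution of $(u\bmod Q_1,\ v\bmod Q_2,\ w\bmod Q_3)$ under $\mu_z$ depends only on the bits $z_i$ with $i\in S$.*

PROOF. For each $\nu\in[4]$, the powers $1,g_\nu,\dots,g_\nu^{\deg Q_3}$ are linearly dependent modulo $Q_3$. Hence there is a nonzero $T_\nu\in\mathbb F_2[X]$ with $\deg T_\nu\leqslant\deg Q_3$ and $Q_3\mid T_\nu\circ g_\nu$. For every polynomial $\pi$, the residue $(\pi\circ g_\nu)\bmod Q_3$ is then determined by $\pi\bmod T_\nu$. Put

$$U_1=Q_1T_4,\qquad U_2=Q_2T_1T_2T_3.$$

The pair $(u\bmod U_1,\ v\bmod U_2)$ determines $u\bmod Q_1$, $v\bmod Q_2$ and $\Phi(u,v)\bmod Q_3$.

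Every irreducible factor of $\Gamma$ has degree $L$, so $\Gamma$ is coprime to every nonzero polynomial of degree less than $L$. In particular, $\Gamma$ is invertible modulo $Q_3$. Since $\Gamma w=\Phi(u,v)$, the pair also determines $w\bmod Q_3$, by a rule that does not involve $z$. As $u$ and $v$ are independent under $\mu_z$, it remains to examine the two members of the pair separately.

The polynomial $U_2$ is a product of polynomials of degree less than $L$, so it is coprime to $\Gamma$. Also, $\deg(U_2\Gamma)\leqslant3L+sL\leqslant2sL$. The conditions on $v$ in (3.4) concern only $v\bmod\Gamma$. Therefore $v\bmod U_2$ is uniformly distributed, whatever $z$ is.

Now let $S=\{i:P_i\mid U_1\}$. The $P_i$ are distinct irreducibles, so

$$D(S)\leqslant\deg U_1\leqslant\deg Q_1+\deg Q_3.$$

The polynomial $U'=\prod_{i\notin S}P_i$ is coprime to $U_1$, and $\deg(U_1U')\leqslant2L$. A uniformly random $u\in\mathcal P_{2sL}$ thus has independent residues modulo $U_1$ and modulo $U'$. The conditions $u(\theta_i)=z_i$ concern only the first residue when $i\in S$, and only the second when $i\notin S$. After conditioning on all of them, the distribution of $u\bmod U_1$ therefore depends only on the bits $z_i$ with $i\in S$. □

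**3.4. The lower bound.** For a linear functional $\lambda:\mathcal P_{2m}\to\mathbb F_2$, let $\rho(\lambda)$ be the rank of the bilinear form $(\alpha,\beta)\mapsto\lambda(\alpha\beta)$ on $\mathcal P_m\times\mathcal P_m$. Functionals of small rank see only short residues.

LEMMA 3.4. *If $\rho(\lambda)<m$, then there is a nonzero polynomial $Q$ with $\deg Q\leqslant\rho(\lambda)$ such that $\lambda(\pi)=\lambda(\pi\bmod Q)$ for all $\pi\in\mathcal P_m$.*

PROOF. The kernel of the bilinear form has codimension $\rho(\lambda)$ in $\mathcal P_m$, so it contains a nonzero $Q\in\mathcal P_{\rho(\lambda)+1}$. Any $\pi\in\mathcal P_m$ equals $Q\beta+(\pi\bmod Q)$ for some $\beta\in\mathcal P_m$, and $\lambda(Q\beta)=0$. □

A linear functional on $\mathcal P_{2m}^3$ has the form $\lambda(u,v,w)=\lambda_1(u)+\lambda_2(v)+\lambda_3(w)$. We put $\rho(\lambda)=\rho(\lambda_1)+\rho(\lambda_2)+\rho(\lambda_3)$. Functionals of large rank contribute little to the spectral norm, as the next lemma shows.

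LEMMA 3.5. *For $\psi:\mathcal P_{2m}^3\to\mathbb R$, let $\tilde\psi(\lambda)=\sum_\tau\psi(\tau)(-1)^{\lambda(\tau)}$ and $\Psi=2^{6m}N^{-2}[\psi(G(x,y))]_{x,y}$. Then*

$$\|\Psi\|=\frac1N\max_\lambda\,|\tilde\psi(\lambda)|\,2^{-\rho(\lambda)/2}.$$

The proof is a Fourier calculation, given in Appendix A.

PROOF (of Theorem 3.1(b)). We have $\Delta\leqslant D([k])\leqslant L<m$, since for $\Delta>D([k])$ all characters would be available and the error would be zero. Take $\phi$ from Fact 2.4, let

$$\psi=\sum_{z\in Z}\phi(z)\mu_z,$$

and define $\Psi$ as in Lemma 3.5. The map $G$ takes each of its $2^{6m}$ values equally often. Also, $M_f(x,y)=f(z)$ whenever $G(x,y)$ lies in the support of $\mu_z$. Hence

$$\|\Psi\|_1=\sum_\tau|\psi(\tau)|\leqslant1,\qquad\langle\Psi,M_f\rangle=\sum_{z\in Z}\phi(z)f(z)\geqslant\epsilon+\gamma.$$

Suppose that $\rho(\lambda)<\Delta$. Applying Lemma 3.4 to $\lambda_1,\lambda_2,\lambda_3$ gives polynomials $Q_1,Q_2,Q_3$ whose degrees sum to less than $\Delta$. On $\mathcal P_m^3$, which contains the support of every $\mu_z$, the value of $\lambda$ is determined by the three corresponding residues. By Lemma 3.3, the function

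$$z\mapsto\mathop{\mathbf E}_{\tau\sim\mu_z}\left[(-1)^{\lambda(\tau)}\right]\qquad(z\in Z)$$

depends only on the bits in some set $S$ with $D(S)<\Delta$. It is therefore a linear combination of characters $\chi_{S'}$ with $S'\subseteq S$, all of which are orthogonal to $\phi$. It follows that $\tilde\psi(\lambda)=0$.

For all other $\lambda$, we have $\rho(\lambda)\geqslant\Delta$ and $|\tilde\psi(\lambda)|\leqslant1$. Lemma 3.5 now gives $\|\Psi\|\leqslant2^{-\Delta/2}/N$, and Lemma 2.1 completes the proof. □

## 4. The cost of error reduction

We now choose a partial function whose approximation is equivalent to that of the sign function. Theorems 1.1 and 1.2 will follow from one statement that is uniform in all parameters.

**4.1. A hard matrix.**

THEOREM 4.1. *There is an absolute constant $C$ for which the following holds. Let $0<E<1$, and let $r\geqslant2$ and $k\geqslant2/E$ be integers. Then there is a sign matrix $M$ of order $2^b$, for an integer $b\leqslant(k\log r)^C$, such that $\operatorname{rank}_E(M)\leqslant r$ and*

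$$\operatorname{rank}_\epsilon(M)\geqslant\left(\frac r{(k\log r)^C}\right)^d$$

*whenever*

$$0<\delta\leqslant1,\qquad0<(1+\delta)\epsilon<1,\qquad d=d(E,(1+\delta)\epsilon),\qquad16d^2\leqslant\delta Ek.$$

PROOF. For $z\in\{0,1\}^k$, put

$$\sigma(z)=\frac{1+E}k\sum_{i=1}^k(-1)^{z_i}.$$

Let $Z=\{z:|\sigma(z)|\geqslant1-E\}$, and let $f=\operatorname{sgn}\sigma$ on $Z$. The set $Z$ is symmetric, so it has a circuit of size $s\leqslant k^{O(1)}$. We will apply Theorem 3.1 with all weights equal to an integer $D\leqslant\log r$ and with $L=kD$.

*The upper bound.* We have $|f-\sigma|\leqslant E$ on $Z$ and $|\sigma|\leqslant2$ everywhere. Provided that $2^D\geqslant4s^2$, part (a) gives

$$\operatorname{rank}_E(M_f)\leqslant(3skD/E)^{C_0}\,k\,2^D\leqslant\Lambda2^D,$$

where $\Lambda=(k\log r)^{C_1}$ for an absolute constant $C_1$. We take $C_1$ large enough that $\Lambda\geqslant8s^2$ as well.

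If $r<\Lambda^2$, then the theorem holds trivially for the matrix $M=[1]$ and any $C\geqslant2C_1$. Otherwise, let $D=\lfloor\log(r/\Lambda)\rfloor$ and $M=M_f$. Then $2^D\geqslant r/(2\Lambda)\geqslant4s^2$ and $\operatorname{rank}_E(M)\leqslant r$. The order of $M$ is $2^{45s^2k^2D^2}$, which is as required for large enough $C$.

*The lower bound.* Fix $\epsilon,\delta,d$ as in the statement, and let $\epsilon^*=\operatorname{err}(f,dD)$. We estimate $\epsilon^*$ by the discretization argument of Ehlich & Zeller (1964). Symmetrization gives a univariate polynomial $\bar p$ of degree less than $d$ with $|\bar p(t)-\operatorname{sgn}t|\leqslant\epsilon^*$ for all $t\in\sigma(Z)$. Let

$$\epsilon'=\max\{|\bar p(t)-\operatorname{sgn}t|:1-E\leqslant|t|\leqslant1+E\}.$$

By the definition of $d$, we have $\epsilon'>(1+\delta)\epsilon$. By Markov's inequality, $|\bar p'|\leqslant d^2\epsilon'/E$ on both intervals.

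The values of $\sigma$ include $\pm(1+E)$ and are spaced less than $4/k$ apart. Every point of either interval is thus within $4/k$ of a point of $\sigma(Z)$ in the same interval. Consequently,

$$\epsilon^*\geqslant\left(1-\frac{4d^2}{Ek}\right)\epsilon'\geqslant\left(1-\frac\delta4\right)(1+\delta)\epsilon\geqslant\epsilon+\frac{\delta\epsilon}2.$$

Part (b) of Theorem 3.1 now gives $\operatorname{rank}_\epsilon(M)\geqslant(\delta\epsilon/4)^22^{dD}$. By Fact 2.2, we have $2\epsilon\geqslant(E/2)^d$, so that $\delta\epsilon/4\geqslant(\delta E/16)^d\geqslant k^{-d}$. We conclude that

$$\operatorname{rank}_\epsilon(M)\geqslant\left(\frac{2^D}{k^2}\right)^d\geqslant\left(\frac r{2\Lambda k^2}\right)^d,$$

which proves the theorem for large enough $C$. □

**4.2. The optimal exponent.** In both of the following proofs, the upper bound comes from (2.1).

PROOF (of Theorem 1.1). The least error attainable in (1.1) by a polynomial of degree less than $d$ is a minimum, so it strictly exceeds $\epsilon$. Hence there is a constant $\delta\in(0,1]$ with $(1+\delta)\epsilon<1$ and $d(E,(1+\delta)\epsilon)=d$. Apply Theorem 4.1 with the constant $k=\lceil16d^2/(\delta E)\rceil$. □

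PROOF (of Theorem 1.2). Apply Theorem 4.1 with $\delta=1$, $d=d(E,2\epsilon)$ and $k=\lceil16d^2/E\rceil$. By (2.2), we have $k\leqslant r^{o(1)}$. Thus

$$r^{(1-o(1))\,d(E,2\epsilon)}\leqslant R_{E,\epsilon}(r)\leqslant2r^{d(E,\epsilon)}.$$

By (2.2) again, both exponents are $(2+o(1))\log(1/\epsilon)/\log(1/E)$. □

**4.3. Concept classes and communication.** The matrix in Theorem 4.1 does not depend on $\epsilon$. It therefore gives a class that is hard at all scales at once.

COROLLARY 4.2. *There is a constant $c>0$ such that, for all large $n$, some concept class $\mathcal C$ on $\{-1,1\}^n$ has $\operatorname{rank}_{1/3}(\mathcal C)\leqslant n$ and*

$$\operatorname{rank}_\epsilon(\mathcal C)=n^{\Theta(\log(1/\epsilon))}\qquad(2^{-n^c}\leqslant\epsilon\leqslant1/3).$$

PROOF. Apply Theorem 4.1 with $E=1/3$, $r=n$ and $k=\lfloor n^{1/(3C)}\rfloor$. For large $n$, we have $(k\log n)^C\leqslant\sqrt n$. After adding dummy variables, we may regard the rows of $M$ as functions on $\{-1,1\}^n$.

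By (2.2), both $d=d(1/3,2\epsilon)$ and $d(1/3,\epsilon)$ are $\Theta(\log(1/\epsilon))$ for $0<\epsilon\leqslant1/3$. With $c=1/(7C)$ and $\delta=1$, the condition $16d^2\leqslant\delta Ek$ holds throughout the stated range. Therefore $n^{d/2}\leqslant\operatorname{rank}_\epsilon(M)\leqslant2n^{d(1/3,\epsilon)}$. □

COROLLARY 4.3. *For all large $n$, there is a total function $\{0,1\}^n\times\{0,1\}^n\to\{-1,1\}$ with a one-way private-coin protocol of cost $O(\log n)$ and error $1/4$, for which every quantum protocol without prior entanglement and with error $\epsilon\in[2^{-n^c},1/6]$ has cost $\Omega(\log n\cdot\log(1/\epsilon))$.*

PROOF. Use the matrix $M$ from Corollary 4.2. Let $q$ be the least power of $2$ that is at least $100s^3L^3$. Alice picks $\xi\in\mathbb F_q$ and $i\in[k]$ at random. She sends $\xi$, the ten field elements from Lemma 3.2, the index $i$, and the residues of $\alpha_1,\alpha'_1$ modulo $P_i$. This takes $O(\log n)$ bits. Bob outputs $(-1)^{z(u)_i}$ if $V_\xi(x,y)=1$, and outputs $1$ otherwise.

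An invalid input passes the test with probability at most $1/4$. On a valid input we have $|\sigma(z(u))|\geqslant2/3$, so at least three quarters of the indices $i$ give the correct answer.

The acceptance probabilities of a quantum protocol of cost $\ell$ form a matrix of rank at most $4^\ell$ (Buhrman & de Wolf 2001). Error $\epsilon$ thus forces $4^\ell+1\geqslant\operatorname{rank}_{2\epsilon}(M)$, and Corollary 4.2 applies. □

## 5. Combining several approximations

This section extends the optimality of entrywise polynomials to several matrices. Fix errors $E_1,\dots,E_\ell\in(0,1)$ and weights $a_1,\dots,a_\ell>0$. Fix a set $Y\subseteq\{-1,1\}^\ell$ containing $\mathbf 1=(1,\dots,1)$, and a nonconstant function $h:Y\to\{-1,1\}$ with $h(\mathbf 1)=1$. Consider the union of disjoint boxes

$$\mathcal B=\bigcup_{y\in Y}\ \prod_{i=1}^\ell\,[y_i-E_i,\,y_i+E_i].$$

For $0<\epsilon<1$, let $d^*(\epsilon)>0$ be the least weighted degree of a polynomial that is within $\epsilon$ of $h(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_\ell)$ on $\mathcal B$.

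Call a tuple $(M_1,\dots,M_\ell)$ of sign matrices of equal dimensions *admissible* if, at every position, their entries form a point of $Y$. The sign matrix $h(M_1,\dots,M_\ell)$ is then defined entrywise. The tuples below depend on a parameter $r\to\infty$.

THEOREM 5.1 (Optimality of multivariate polynomials).

(a) *If admissible tuples satisfy $\operatorname{rank}_{E_i}(M_i)\leqslant r^{a_i+o(1)}$ for all $i$, then for each fixed $\epsilon$,*

$$\operatorname{rank}_\epsilon(h(M_1,\dots,M_\ell))\leqslant r^{d^*(\epsilon)+o(1)}.$$

(b) *For every finite set $\mathcal E\subset(0,1)$, there are admissible tuples with $\operatorname{rank}_{E_i}(M_i)\leqslant r^{a_i}\log^{O(1)}r$ for all $i$ and*

$$\operatorname{rank}_\epsilon(h(M_1,\dots,M_\ell))\geqslant\Omega(r^{d^*(\epsilon)})\qquad(\epsilon\in\mathcal E).$$

PROOF. (a) Apply an optimal polynomial entrywise to optimal approximations $A_1,\dots,A_\ell$. It has a constant number of monomials, and the monomial $\prod t_i^{j_i}$ contributes rank at most $\prod\operatorname{rank}(A_i)^{j_i}$.

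(b) Take $\ell$ blocks of $k$ bits each, for a constant $k$ to be chosen. Let

$$\sigma_i(z)=\frac{1+E_i}k\sum_{j=1}^k(-1)^{z_{i,j}},\qquad\sigma=(\sigma_1,\dots,\sigma_\ell),\qquad Z=\sigma^{-1}(\mathcal B).$$

On $Z$, define $f_i=\operatorname{sgn}\sigma_i$ and $f=h(f_1,\dots,f_\ell)$. Every point of $\mathcal B$ is within $4/k$, in each coordinate, of a point of $\sigma(Z)$ in the same box.

Fix $\epsilon\in\mathcal E$. Consider the space of functions on $\mathcal B$ spanned by $h\circ\operatorname{sgn}$ and the monomials of weighted degree less than $d^*(\epsilon)$. This space is finite-dimensional, and its members are polynomials on each box. Hence there is a constant $\kappa$ such that every member $F$ has Lipschitz constant at most $\kappa\max_{\mathcal B}|F|$ on each box, with respect to the $\ell_\infty$ distance. It follows that

$$\max_{\sigma(Z)}|F|\geqslant\left(1-\frac{4\kappa}k\right)\max_{\mathcal B}|F|.$$

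The uniform distance on $\mathcal B$ from $h\circ\operatorname{sgn}$ to the span of these monomials is attained, so it strictly exceeds $\epsilon$. Since $\mathcal E$ is finite, we can fix constants $k$ and $\gamma>0$ such that, for every $\epsilon\in\mathcal E$, the corresponding distance on $\sigma(Z)$ is at least $\epsilon+\gamma$.

Fix any circuit for $Z$; its size is a constant. Give each bit in block $i$ the weight $\lceil a_i\log r\rceil$, and let $L=k\ell\prod_i\lceil a_i\log r\rceil$. For large $r$, Theorem 3.1 applies. Construct $M_i=M_{f_i}$ and $M_f$ with the same choices in Section 3.1. By (3.3) and the assumption $h(\mathbf 1)=1$, the tuple is admissible and $M_f=h(M_1,\dots,M_\ell)$. Theorem 3.1(a) with $p=\sigma_i$ gives the upper bound on $\operatorname{rank}_{E_i}(M_i)$.

Consider a character of weight less than $d^*(\epsilon)\log r$ that involves $j_i$ bits of block $i$. Then $\sum a_ij_i<d^*(\epsilon)$. Symmetrizing within each block turns this character into a polynomial in $\sigma$ of weighted degree less than $d^*(\epsilon)$. Since $Z$ and $f$ are invariant under permutations within blocks, we obtain $\operatorname{err}(f,d^*(\epsilon)\log r)\geqslant\epsilon+\gamma$. Theorem 3.1(b) now gives the lower bound. □

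PROOF (of Theorem 1.3). Take $Y=\{\mathbf 1,-\mathbf 1\}$ and $h(\pm\mathbf 1)=\pm1$. An admissible tuple then consists of $\ell$ copies of one matrix. The polynomial $t_i$ shows that $d^*(E_i)\leqslant a_i$, so condition (ii) says that $d^*(E_i)=a_i$ for all $i$. Part (a) of Theorem 5.1 shows that (i) implies (ii). Part (b), with $\mathcal E=\{E_1,\dots,E_\ell\}$, gives the converse. □

When $Y$ is the whole cube, the polynomials in question are robust polynomials in the spirit of Buhrman *et al.* (2007).

COROLLARY 5.2 (Boolean operations). *Fix a nonconstant $h:\{-1,1\}^\ell\to\{-1,1\}$ and $E,\epsilon\in(0,1)$. Let $d$ be the least degree of a polynomial $p$ with $|p(t)-h(y)|\leqslant\epsilon$ whenever $y\in\{-1,1\}^\ell$ and $\|t-y\|_\infty\leqslant E$. Then the maximum of $\operatorname{rank}_\epsilon(h(M_1,\dots,M_\ell))$ over sign matrices with $\operatorname{rank}_E(M_i)\leqslant r$ is $r^{d+o(1)}$.*

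PROOF. Negating $h$ if necessary, assume that $h(\mathbf 1)=1$. Apply Theorem 5.1 with all $a_i=1$ and all $E_i=E$. In part (b), replace $r$ by $r/\log^{C'}r$ for a large constant $C'$. □

## 6. Related work

**Dependence on the error.** The best understood example is the identity matrix of order $N$. Over a wide range of $\epsilon$, its approximate rank lies between $\Omega(\log N/(\epsilon^2\log(1/\epsilon)))$ and $O(\log N/\epsilon^2)$ (Alon 2009). Changing one constant error to another affects it only by a constant factor.

Polynomial gaps can be obtained by composing a total Boolean function with a gadget (Sherstov 2011; Shi & Zhu 2009). The exponent is then governed by the ratio of the function's approximate degrees at the two errors. For disjunctions, this ratio is of order $\sqrt{\log(1/\epsilon)}$ (Buhrman *et al.* 1999). We know of no earlier determination of the exponent of $R_{E,\epsilon}$ for general $E$ and $\epsilon$, and of no earlier total matrices with exponent $\Omega(\log(1/\epsilon))$.

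**Error reduction in other models.** Blais & Brody (2019) constructed total functions whose randomized query complexity grows by the full factor $\Omega(\log(1/\epsilon))$. Their result holds up to constants, and it does not imply lower bounds on approximate rank or quantum communication. For approximate *nonnegative* rank, Göös *et al.* (2022) showed that passing between two constant errors can have superpolynomial cost.

**Making functions total.** The cheat sheet method (Aaronson *et al.* 2016; Anshu *et al.* 2016) makes a partial function total by adding certificates for its promise. The work closest to our construction is that of Gavinsky (2026), who combined cheat sheets with the fully linear proofs of Boneh *et al.* (2019). Le Gall (2026) and Wang & Wu (2026) developed this approach further. We take from this line of work the idea of certifying the promise by a polynomial identity that is shared between the players and tested at a random point.

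A cheat sheet conceals its certificate at an address formed from the answers to many instances of the problem. Solving all of these instances raises the rank to a power and changes the error, and our question allows neither loss. Theorem 3.1 uses one instance and one certificate, in a known location.

Several other ingredients have antecedents in cryptography. Quadratic arithmetic programs (Gennaro *et al.* 2013) express a circuit by a divisibility condition and mask the witness by random multiples of the divisor. Secret sharing by residues goes back to Asmuth & Bloom (1983). Inner products are used to protect computations against leakage (Dziembowski & Faust 2012). Our contribution is the lossless analysis in Sections 3.3 and 3.4, which makes these ideas compatible with the transfer of dual polynomials due to Sherstov (2011) and Shi & Zhu (2009).

## 7. Conclusions and open problems

We have shown that entrywise polynomials give the optimal exponent for reducing the error of a low-rank approximation, and for combining several such approximations. The absence of undefined entries in a sign matrix does not lower this exponent.

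Two quantitative gaps remain. First, Theorem 1.1 loses a polylogarithmic factor, and we do not know whether $R_{E,\epsilon}(r)=\Theta(r^{d(E,\epsilon)})$. Second, Theorem 4.1 is informative only when $d$ is at most a small power of $r$. It would be interesting to determine $R_{1/3,\epsilon}(r)$ when $\log(1/\epsilon)$ is closer to $r$.

One can also ask the analogous question for polynomials. Are there total Boolean functions whose approximate degrees at errors $\epsilon$ and $E$ have ratio tending to $d(E,\epsilon)$, for every $\epsilon<E$? Our validity test reads all the coefficients of a polynomial at once, so it does not carry over to that setting.

## A. The spectral norm calculation

This appendix supplies the proof deferred from Section 3.4.

LEMMA 3.5 (Restated). *For $\psi:\mathcal P_{2m}^3\to\mathbb R$, let $\tilde\psi(\lambda)=\sum_\tau\psi(\tau)(-1)^{\lambda(\tau)}$ and $\Psi=2^{6m}N^{-2}[\psi(G(x,y))]_{x,y}$. Then*

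$$\|\Psi\|=\frac1N\max_\lambda\,|\tilde\psi(\lambda)|\,2^{-\rho(\lambda)/2}.$$

PROOF. For each $\lambda$, define a column vector and a matrix by

$$c_\lambda=\bigl((-1)^{\lambda(\tau)}\bigr)_{\tau\in\mathcal P_{2m}^3},\qquad H_\lambda=\left[(-1)^{\sum_{i=1}^3\lambda_i(\alpha_i\beta_i)}\right]_{\alpha,\beta\in\mathcal P_m^3}.$$

Fourier inversion gives $2^{6m}\psi(\tau)=\sum_\lambda\tilde\psi(\lambda)(-1)^{\lambda(\tau)}$. Substituting $\tau=G(x,y)$, we obtain

$$\Psi=\frac1{N^2}\sum_\lambda\tilde\psi(\lambda)\,H_\lambda\otimes c_\lambda c_\lambda^{\mathsf T}.$$

The vectors $2^{-3m}c_\lambda$ form an orthonormal basis. Hence $\Psi$ is orthogonally equivalent to a block-diagonal matrix with blocks $2^{6m}N^{-2}\tilde\psi(\lambda)H_\lambda$.

The bilinear form that defines $H_\lambda$ has rank $\rho=\rho(\lambda)$. Invertible linear changes of $\alpha$ and of $\beta$ turn it into the inner product of the first $\rho$ coordinates. Up to permutations of rows and columns, $H_\lambda$ is thus the tensor product of a Hadamard matrix of order $2^\rho$ and an all-ones matrix of order $2^{3m-\rho}$. Therefore $\|H_\lambda\|=2^{3m-\rho/2}$. Since $N=2^{9m}$, the block indexed by $\lambda$ has norm $N^{-1}|\tilde\psi(\lambda)|\,2^{-\rho(\lambda)/2}$, and the lemma follows. □
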